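# A Short Convergence Proof for Combined Phase I, Phase II Methods of Feasible Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak, Trahan and Mayne gave five methods of feasible directions for the problem $\min\{f^0(z) \mid f^j(z)\le 0,\ j=1,\dots,m\}$ which may be started at an infeasible point. Their convergence theorem states that every accumulation point of the iterates is feasible and stationary, provided the functions are continuously differentiable and the gradients of the active (or most violated) constraints are positive linearly independent. We give a short, self-contained proof of this theorem for all five methods, under the same hypotheses.

## I. Introduction

A feasible starting point for a nonlinear program is often unavailable. The methods of Polak, Trahan and Mayne [1] meet this difficulty by seeking feasibility and lower cost in a single run. The methods are easy to state, but the proof of their convergence [1, Theorem 2] is long. It establishes a decrease which is uniform on a neighborhood of each nonstationary point, by way of three lemmas, three propositions and an appendix of 34 numbered formulas. It also calls on quadratic programming duality and on the continuity of the optimal values of five parametric programs.

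The later analyses known to us concern other algorithms. Polak and He [2] obtained a method which is easier to analyze by replacing the two step size rules of [1] with one. Li and Milz [3] prove complexity bounds, assuming Lipschitz gradients, for a method with a separate feasibility reduction step.

In this paper we keep the algorithms and shorten the proof. Each iteration produces a tolerance $\varepsilon_i>0$, and the theorem follows from two facts about it. The step size rule forces $\varepsilon_i\to0$ along every convergent subsequence. The direction finding rule keeps $\varepsilon_i$ away from zero near a nonstationary point. The second fact comes from a pointwise inequality, Lemma 2(i), which bounds all five optimality functions by one explicit continuous function evaluated at one fixed vector. Thus we never need to know how the subproblems or the $\varepsilon$-active sets vary with the point.

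Several ingredients are borrowed. The monotonicity argument which opens the proof of Theorem 1 is from [1]. Examining the last rejected step is a standard way to treat the Armijo rule; see [4, Proposition 1.2.1]. Our comparison function is the Pironneau–Polak objective, in the form [1, (A1)] with unit weight. The closest relative of Lemma 2(i) known to us is due to Larson, Menickelly and Zebiane [5, (13)], who bound a working set criticality measure by its all-constraints counterpart in a trust region method with feasible iterates. Our contribution is the comparison for the five programs of [1] and the short proof to which it leads. No result of these works is assumed below.

## II. An Algorithm Model

The problem to be solved is

$$\min\{f^0(z)\mid f^j(z)\le 0,\ j\in\underline m\},\qquad \underline m\triangleq\{1,\dots,m\}. \tag{1}$$

**Assumption 1.** Each $f^j:\mathbb R^n\to\mathbb R$, $0\le j\le m$, is continuously differentiable.

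This assumption is in force throughout. Write $\psi(z)\triangleq\max_{j\in\underline m}f^j(z)$, $\psi_0(z)\triangleq\max\{0,\psi(z)\}$ and $F\triangleq\{z\mid\psi(z)\le0\}$. The set $S$ of *stationary* points consists of those $z\in F$ which admit F. John multipliers $\mu^0,\dots,\mu^m\ge0$:

$$\sum_{j=0}^m\mu^j=1,\qquad \sum_{j=1}^m\mu^jf^j(z)=0,\qquad \sum_{j=0}^m\mu^j\nabla f^j(z)=0. \tag{2}$$

To treat the cost and the constraints alike, we define

$$c^0(z)\triangleq-\psi_0(z),\qquad c^j(z)\triangleq f^j(z)-\psi_0(z)\quad (j\in\underline m),$$

$$\ell^j(z,h)\triangleq c^j(z)+\langle\nabla f^j(z),h\rangle\quad(0\le j\le m). \tag{3}$$

The $c^j$ are continuous and nonpositive. For $\varepsilon\ge0$, the $\varepsilon$-active set is $J_\varepsilon(z)\triangleq\{j\in\underline m\mid c^j(z)\ge-\varepsilon\}$.

The following model has the step size rule of [1] but leaves the choice of direction open.

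**Algorithm Model**

*Data:* $\alpha,\beta\in(0,1)$, $\delta\in(0,1]$, $M>0$, $z_0\in\mathbb R^n$. For $i=0,1,2,\dots$:

*Step 1:* Select $\varepsilon_i>0$ and $h_i\in\mathbb R^n$ such that

$$\ell^j(z_i,h_i)\le-\delta\varepsilon_i\quad\text{for all } j\in J_{\varepsilon_i}(z_i),\text{ and for } j=0\text{ if } z_i\in F. \tag{4}$$

*Step 2:* Set $z_{i+1}=z_i+s_ih_i$, where $s_i$ is the largest integer power $s$ of $\beta$, not exceeding $\max\{1,M/\|h_i\|_\infty\}$, which passes the test

$$f^0(z_i+sh_i)-f^0(z_i)\le-\alpha\delta\varepsilon_is\ \text{ and }\ \psi(z_i+sh_i)\le0,\qquad\text{if } z_i\in F, \tag{5}$$

$$\psi(z_i+sh_i)-\psi(z_i)\le-\alpha\delta\varepsilon_is,\qquad\text{if } z_i\notin F. \tag{6}$$

**Theorem 1.** Let $\{z_i\}$ be an infinite sequence produced by the Algorithm Model. If $\{z_i\}$ converges and $\{h_i\}$ is bounded along an infinite index set $K$, then $\varepsilon_i\to0$ along $K$.

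**Proof:** If not, we may thin out $K$ so that $\varepsilon_i\ge e>0$ on $K$.

Let $\phi=f^0$ if some iterate is feasible, and $\phi=\psi$ otherwise. Since (5) preserves feasibility, $\phi(z_{i+1})-\phi(z_i)\le-\alpha\delta\varepsilon_is_i$ for all large $i$. The sequence $\phi(z_i)$ is thus eventually decreasing and has a convergent subsequence, so it converges, and $\varepsilon_is_i\to0$.

Put $t_i=s_i/\beta$. Then $\varepsilon_it_i\to0$ and $t_i\to0$ along $K$. For large $i\in K$ we have $s_i<t_i\le1$, so $t_i$ fails the test. Hence there is an index $j$, with $j=0$ only if $z_i\in F$, such that

$$c^j(z_i)+f^j(z_i+t_ih_i)-f^j(z_i)>-\alpha\delta\varepsilon_it_i. \tag{7}$$

Indeed, if $z_i\in F$ and the first inequality of (5) fails, take $j=0$. Otherwise take $j\in\underline m$ attaining $\psi(z_i+t_ih_i)$, so that the left side of (7) equals $\psi(z_i+t_ih_i)-\psi_0(z_i)$. Thin out $K$ so that $j$ does not depend on $i$.

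By the mean value theorem, the continuity of $\nabla f^j$ and the boundedness of $h_i$, (7) can be written along $K$ as

$$c^j(z_i)+t_i\langle\nabla f^j(z_i),h_i\rangle+o(t_i)>-\alpha\delta\varepsilon_it_i. \tag{8}$$

Every term of (8) other than $c^j(z_i)$ tends to zero. So $c^j(z_i)>-e\ge-\varepsilon_i$ for large $i\in K$, and (4) applies to $j$. Since $c^j\le0$ and $t_i\le1$, the first two terms of (8) add up to at most $t_i\ell^j(z_i,h_i)\le-\delta\varepsilon_it_i$. Dividing (8) by $t_i$ now gives $(1-\alpha)\delta\varepsilon_i<o(1)$, which contradicts $\varepsilon_i\ge e$. □

## III. Optimality Functions and a Common Bound

The five optimality functions of [1, (20)–(24)] are indexed by $\pi$. They extend to infeasible points the functions of Zoutendijk [6] ($\pi=1$), Topkis and Veinott [7] ($\pi=2$), Pironneau and Polak [8] ($\pi=3$), Polak and Trahan [9] ($\pi=4$), and Zukhovitskii, Polyak and Primak [10] ($\pi=5$).

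Fix $\gamma\ge1$ and let $C\triangleq\{h\in\mathbb R^n\mid\|h\|_\infty\le1\}$. Given $z\in\mathbb R^n$ and $\varepsilon\ge0$, put $b^0=-\gamma\psi_0(z)$ and

- for $\pi\in\{1,4\}$: $I=\{0\}\cup J_\varepsilon(z)$, and $b^j=0$ for $j\in J_\varepsilon(z)$;
- for $\pi\in\{2,3\}$: $I=\{0\}\cup\underline m$, and $b^j=c^j(z)$ for $j\in\underline m$.

In this notation the functions are

$$\tilde\theta^\pi_\varepsilon(z)\triangleq\min_{h\in C}\ \max_{j\in I}\ \{b^j+\langle\nabla f^j(z),h\rangle\},\qquad\pi\in\{1,2\}, \tag{9}$$

$$\tilde\theta^\pi_\varepsilon(z)\triangleq\max\Big\{\sum_{j\in I}\mu^jb^j-\tfrac12\Big\|\sum_{j\in I}\mu^j\nabla f^j(z)\Big\|^2\ \Big|\ \mu\ge0,\ \sum_{j\in I}\mu^j=1\Big\},\qquad\pi\in\{3,4\}, \tag{10}$$

$$\tilde\theta^5_\varepsilon(z)\triangleq\min_{h\in C,\ h^0\le-\varepsilon}\big\{\langle\nabla f^0(z),h\rangle+\psi_0(z)(\gamma h^0-1)\ \big|\ \langle\nabla f^j(z),h\rangle\le h^0,\ j\in J_\varepsilon(z)\big\}, \tag{11}$$

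where $\tilde\theta^5_\varepsilon(z)\triangleq0$ if no pair $(h^0,h)$ is feasible for (11). On $F$ they agree with the classical functions, denoted by $\theta^\pi_\varepsilon$ in [1]. For $\pi\in\{2,3\}$ the value is nonpositive and does not depend on $\varepsilon$.

The direction $h^\pi_\varepsilon(z)$ is any minimizing $h$ in (9) or (11). For (10) it is $-\sum_{j\in I}\mu^j\nabla f^j(z)$, with $\mu$ any maximizer. (The minus sign is missing from [1, (25), (26)], but appears in the proof of Lemma 3 there.)

**Assumption 2.** For every $z\in\mathbb R^n$, the origin is not in the convex hull of $\{\nabla f^j(z)\mid j\in J_0(z)\}$.

Assumptions 1 and 2 are those of [1]. We compare all five programs with the continuous function

$$q(z,d)\triangleq\tfrac12\|d\|^2+\max_{0\le j\le m}\ell^j(z,d). \tag{12}$$

The next two lemmas hold for every $\pi\in\{1,\dots,5\}$. Each concerns a single point $z$. Their proofs are in Appendix A.

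**Lemma 1.** Let Assumption 2 hold.

(i) If $z\notin S$, then $q(z,d)<0$ for some $d\in C$.

(ii) If $z\in S$, then $\tilde\theta^\pi_0(z)=0$. □

**Lemma 2.** Let $z\in\mathbb R^n$, $\varepsilon\ge0$ and $\delta\in(0,1]$.

(i) If $d\in C$ and $q(z,d)\le-2\varepsilon$, then $\tilde\theta^\pi_\varepsilon(z)\le q(z,d)+\varepsilon$.

(ii) If $\tilde\theta^\pi_\varepsilon(z)\le-\delta\varepsilon<0$, then $\ell^j(z,h^\pi_\varepsilon(z))\le-\delta\varepsilon$ for all $j\in J_\varepsilon(z)$, and for $j=0$ if $z\in F$. □

## IV. The Algorithms

We restate the algorithm of [1] with its inner loop written as one step. The parameters $\bar\varepsilon$ and $\varepsilon'$ are called $\epsilon_0$ and $\epsilon_1$ there.

**Algorithm**

*Data:* those of the Algorithm Model, $\pi\in\{1,\dots,5\}$, $\gamma\ge1$ and $0<\varepsilon'<\bar\varepsilon$. For $i=0,1,2,\dots$:

*Step 1* ($\pi\in\{2,3\}$): Stop if $\tilde\theta^\pi_0(z_i)=0$. Otherwise set $\varepsilon_i=-\tilde\theta^\pi_0(z_i)/\delta$.

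*Step 1* ($\pi\in\{1,4,5\}$): Try $\varepsilon=\bar\varepsilon,\ \bar\varepsilon/2,\ \bar\varepsilon/4,\dots$ in turn, stopping the algorithm if $\varepsilon<\varepsilon'$ and $\tilde\theta^\pi_0(z_i)=0$. Let $\varepsilon_i$ be the first value for which $\tilde\theta^\pi_\varepsilon(z_i)\le-\delta\varepsilon$.

*Step 2:* Set $h_i=h^\pi_{\varepsilon_i}(z_i)$ and compute $z_{i+1}$ by Step 2 of the Algorithm Model.

We can now prove the main result of [1].

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\pi\in\{1,\dots,5\}$. If $\hat z$ is an accumulation point of an infinite sequence $\{z_i\}$ produced by the Algorithm, then $\hat z\in S$ and $\theta^\pi_0(\hat z)=\tilde\theta^\pi_0(\hat z)=0$.

**Proof:** Let $z_i\to\hat z$ along $K$. Step 1 ensures that $\tilde\theta^\pi_{\varepsilon_i}(z_i)\le-\delta\varepsilon_i<0$, so (4) holds by Lemma 2(ii). Each $h_i$ lies in $C$ or in the convex hull of the vectors $-\nabla f^j(z_i)$, so $\{h_i\}$ is bounded along $K$. By Theorem 1, $\varepsilon_i\to0$ along $K$.

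Suppose that $\hat z\notin S$. By Lemma 1(i) there are $d\in C$ and $e=2^{-k}\bar\varepsilon$, with $k\ge0$ an integer, such that $q(\hat z,d)<-2e$. By continuity, $q(z_i,d)\le-2e$ for large $i\in K$, and then Lemma 2(i) gives

$$\tilde\theta^\pi_e(z_i)\le-e\le-\delta e.$$

In either form of Step 1 this implies $\varepsilon_i\ge e$, a contradiction. Hence $\hat z\in S$, and Lemma 1(ii) finishes the proof. □

**Comment:** Although Theorem 2 does not require it, the same arguments show that the Algorithm is well defined and stops only in $S$. If $z_i\notin S$, Lemmas 1(i) and 2(i) give $\tilde\theta^\pi_0(z_i)<0$, and $\tilde\theta^\pi_\varepsilon(z_i)\le-\delta\varepsilon$ for all small $\varepsilon$, so Step 1 yields an $\varepsilon_i$. If $z_i\in S$, Step 1 is finite by Lemma 1(ii). Finally, if every small power of $\beta$ failed the step size test, the argument from (7) onward, with the point, direction and tolerance held fixed, would give the same contradiction. □

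## V. Conclusions

The convergence of the five methods rests on one limiting argument about rejected steps and on elementary inequalities at a single point. The proof needs no continuity of optimal values or of search directions, no semicontinuity of $J_\varepsilon(\cdot)$, no monotonicity in $\varepsilon$, no duality theorem and no nested neighborhoods.

Avoiding continuity of optimal values matters most for $\pi=5$, where it can fail even when the active set is constant. For $n=m=1$, $f^0(z)=z$, $f^1(z)=z+z^2/2$ and $\varepsilon=1$, program (11) has value $-1$ at $z=0$ and is infeasible for small $z<0$.

The proof that $\hat z\in S$ uses the subproblems only through Lemma 2 and the local boundedness of their directions. It therefore applies, with the halving rule of Step 1, to any other direction finding program which has these properties.

## Appendix A

Here we prove the two lemmas of Section III. The point $z$ is fixed, and we write $g^j=\nabla f^j(z)$ and $c^j=c^j(z)$.

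**Proof of Lemma 1.**

(i) Let $A=\{j\mid 0\le j\le m,\ c^j=0\}$. Then $A=\{0\}\cup J_0(z)$ if $z\in F$, and $A=J_0(z)\ne\emptyset$ otherwise. The convex hull of $\{g^j\mid j\in A\}$ misses the origin, because $z\notin S$ in the first case and by Assumption 2 in the second. Its point $v$ of least norm satisfies $\langle g^j,v\rangle\ge\|v\|^2>0$ for $j\in A$.

Put $d=-tv$ with $t>0$. The quantity $\tfrac12\|d\|^2+\ell^j(z,d)$ is at most $(t^2/2-t)\|v\|^2$ for $j\in A$, and tends to $c^j<0$ as $t\to0$ for $j\notin A$. So $d\in C$ and $q(z,d)<0$ for small $t$.

(ii) Here $\psi_0(z)=0$. The multipliers $\mu$ of (2) vanish outside $\{0\}\cup J_0(z)$. For $\pi\le4$, this is a subset of $I$ on which $b^j=0$, while $b^j\le0$ on all of $I$.

In (9), the $\mu$-weighted average of the terms $b^j+\langle g^j,h\rangle$ is zero for every $h$. Their maximum is therefore nonnegative, and it is zero at $h=0$. In (10), the objective is nonpositive and vanishes at $\mu$. In (11), every feasible pair satisfies $\mu^0\langle g^0,h\rangle=-\sum_{j\in J_0(z)}\mu^j\langle g^j,h\rangle\ge0$, and $\mu^0>0$ by Assumption 2. So the minimum is zero, attained at $(0,0)$. □

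**Proof of Lemma 2.**

(i) Let $\pi\le4$. Since $\gamma\ge1$ and $c^j\ge-\varepsilon$ on $J_\varepsilon(z)$, we have $b^j\le c^j+\varepsilon$ on $I$. Therefore

$$b^j+\langle g^j,d\rangle+\tfrac12\|d\|^2\le q(z,d)+\varepsilon,\qquad j\in I. \tag{A1}$$

For (9), take $h=d$. For (10), average (A1) with any admissible weights $\mu$ and use $-\tfrac12\|v\|^2\le\langle v,d\rangle+\tfrac12\|d\|^2$ with $v=\sum_{j\in I}\mu^jg^j$.

Let $\pi=5$. For $j\in J_\varepsilon(z)$ we have $\langle g^j,d\rangle\le q(z,d)+\varepsilon\le-\varepsilon$. So $(h^0,h)=(-\varepsilon,d)$ is feasible for (11), and its cost is at most $\ell^0(z,d)\le q(z,d)$.

(ii) Write $h=h^\pi_\varepsilon(z)$ and $\theta=\tilde\theta^\pi_\varepsilon(z)$. Let $\pi\le4$. The indices in question belong to $I$ and satisfy $c^j\le b^j$, so it suffices to show that $b^j+\langle g^j,h\rangle\le\theta$ on $I$. For (9) this holds by definition. For (10), $b^j+\langle g^j,h\rangle$ is the $j$th partial derivative of the objective at the maximizer $\mu$. Moving $\mu$ toward the $j$th vertex of the simplex cannot increase the objective, and hence

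$$b^j+\langle g^j,h\rangle\le\sum_{k\in I}\mu^k\big(b^k+\langle g^k,h\rangle\big)=\theta-\tfrac12\|h\|^2\le\theta. \tag{A2}$$

Let $\pi=5$. Since $\theta<0$, program (11) is feasible, and $\ell^j(z,h)\le\langle g^j,h\rangle\le-\varepsilon\le-\delta\varepsilon$ for $j\in J_\varepsilon(z)$. If $z\in F$, then also $\ell^0(z,h)=\theta\le-\delta\varepsilon$. □

## References

[1] E. Polak, R. Trahan and D. Q. Mayne, "Combined Phase I, Phase II Methods of Feasible Directions," Memorandum UCB/ERL M77/39, University of California, Berkeley, 1977; also *Mathematical Programming*, Vol. 17, 1979. Numbered citations refer to the memorandum.

[2] E. Polak and L. He, "Unified Steerable Phase I-Phase II Method of Feasible Directions for Semi-Infinite Optimization," *Journal of Optimization Theory and Applications*, Vol. 69, 1991.

[3] D. Li and J. Milz, "A Feasible-Direction-Type Method for Nonconvex Optimization with Infeasible Starts," arXiv:2610.38842, 2026.

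[4] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, 1999.

[5] J. Larson, M. Menickelly and L. Zebiane, "A Feasible Direction Method with Active-Set Identification for Derivative-Free Optimization," arXiv:2610.17101, 2026.

[6] G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.

[7] D. M. Topkis and A. F. Veinott, Jr., "On the Convergence of Some Feasible Direction Algorithms for Nonlinear Programming," *SIAM Journal on Control*, Vol. 5, 1967, pp. 268–279.

[8] O. Pironneau and E. Polak, "Rate of Convergence of a Class of Methods of Feasible Directions," *SIAM Journal on Numerical Analysis*, Vol. 10, 1973, pp. 161–173.

[9] E. Polak and R. Trahan, "An Algorithm for Computer Aided Design Problems," *Proceedings of the IEEE Conference on Decision and Control*, 1976, pp. 537–542.

[10] S. I. Zukhovitskii, R. A. Polyak and M. E. Primak, "An Algorithm for the Solution of Convex Programming Problems," *Doklady Akademii Nauk SSSR*, Vol. 153, 1963.
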